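\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bH}{\mathbf H}
\newcommand{\ii}{\mathrm i}

\title{Projection Pursuit of Weak Non-Gaussian Signals\\ Is as Hard as Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein projection pursuit detects a non-Gaussian direction in $\R^p$ from a number of samples nearly linear in $p$, but it requires solving a non-convex problem. Assuming the standard hardness conjecture for tensor PCA, we show that no polynomial-time algorithm can match it. Let the hidden component be any non-Gaussian subexponential variable, buried in Gaussian noise at an amplitude polynomially below $p^{-1/4}$, and let its first non-zero cumulant after the variance have order $m$ and size $\kappa$. We prove that polynomial-time detection takes $p^{m/2+o(1)}/\kappa^2$ samples, whereas $p^{1+o(1)}/\kappa^2$ suffice for projection pursuit. The exponent $m/2$ was previously known only for restricted classes of algorithms. At smaller amplitudes the problem is unconditionally equivalent to tensor PCA of order $m$, with the sharp constant. We also obtain a computational gap at sample size $p^\alpha$ for every $1<\alpha\le2$, and lower bounds for single-index models, robust mean estimation and mixtures of three or more Gaussians. Signals of constant strength are not covered.
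\end{abstract}

\section{Introduction}
Much of exploratory data analysis is a search for low-dimensional views of a data set that show some structure. \emph{Projection pursuit} \cite{FT74} scores each view by an index and optimises the score. When the index is the variance, the optimisation is an eigenvalue problem. Once the data are whitened, the index has to measure departure from Gaussianity, and no comparably simple algorithm is available.

The standard model for this situation is non-Gaussian component analysis (NGCA) \cite{BKS06}. One observes independent isotropic vectors $X_1,\dots,X_n\in\R^p$. They have a non-Gaussian law $\nu$ along an unknown direction $u$, and an independent standard Gaussian component orthogonal to $u$. Mukherjee, Mukherjee and Ghoshdastidar \cite{MMG23} studied the Wasserstein index
\[
\mathcal W_n=\max_{\|v\|=1}d_{W_2}\Big(\frac1n\sum_{i=1}^n\delta_{v^\top X_i},\Phi\Big),
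\]
where $\Phi$ is the standard Gaussian law. Under a separation condition, they showed that the maximisers are nearly orthogonal to the Gaussian subspace once $n$ is a large multiple of $p$. They asked for an efficient algorithm, and whether another distance would be easier to optimise. Related work describes the spurious projections of pure noise, both those that exist \cite{BKN18} and those that algorithms can find \cite{MZ24,HSS26}.

Efficient algorithms are believed to need far more data. If $\nu$ and $\Phi$ first differ in the $m$-th moment, the predicted dependence on the dimension is $p^{m/2}$. Lower bounds supporting this prediction hold for statistical queries \cite{DKS17}, low-degree polynomials \cite{MW21} and sum-of-squares \cite{DKPP24}. Dudeja and Hsu \cite{DH24} studied NGCA alongside tensor PCA and proved lower bounds for both against algorithms with bounded memory. All these results concern restricted algorithms, and for NGCA such evidence can mislead. Lattice reduction beats the prediction for discrete $\nu$ \cite{DK22,ZSWB22}, and a related failure appears in \cite{JV26}.

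A lower bound for all efficient algorithms calls for a reduction from an established hard problem. Reductions from lattice problems are known for particular Gaussian mixtures with a growing number of components \cite{BRST21,GVV22}. Those laws can be much farther from $\Phi$ than the ones treated here. However, they nearly match a growing number of moments, so they do not determine the sample complexity for any fixed $m$. The lack of reductions for other laws is pointed out in \cite{DKPP24}. Reductions from variants of planted clique are available for sparse mixture and sparse robust estimation problems \cite{BB20}.

\textbf{Our contributions.} We give a polynomial-time algorithm that turns one spiked Gaussian tensor into independent NGCA samples with the same hidden direction. The law $\nu$ can be prescribed freely, subject to a smoothness condition and upper bounds on its cumulants. To our knowledge this is the first reduction that yields the exponent $m/2$, and it does so for every $m\ge3$. For weaker signals we also give the reverse reduction. The difficulty of NGCA then depends on $\nu$ only through the order and size of its leading cumulant. The lower bounds apply to every index and every efficient way of optimising it. They require a signal that decays polynomially in $p$, so the case of a fixed law with $n$ proportional to $p$ remains open.

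\section{Set-up}
All limits are as $p\to\infty$. Algorithms are randomised, use exact real arithmetic and square roots, and can draw Gaussian variables. They may receive the numerical parameters of the problem as advice. The letters $g,g',g_1,g_2$ denote independent variables with law $\Phi$, and $\kappa_j(\nu)$ is the $j$-th cumulant of $\nu$.

\begin{definition}
For a unit vector $u\in\R^p$, let $\Psi_{\nu,u}$ be the law of $Zu+(I-uu^\top)G$, where $Z\sim\nu$ and $G\sim N(0,I_p)$ are independent. Put $\Psi_{\nu,0}=N(0,I_p)$. Let $\T_j(\lambda,u)$ be the law of $\lambda u^{\otimes j}+G_j$, where the tensor $G_j$ has $p^j$ independent standard Gaussian entries.
\end{definition}

In both models, \emph{detection} means testing $u=0$ against a uniformly random unit vector $u$. The \emph{advantage} of a test is the absolute difference between its rejection probabilities under the two hypotheses.

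\begin{assumption}[Tensor PCA conjecture]\label{ass}
For every odd $K\ge3$ and every $\delta>0$, each polynomial-time test for $\T_K(\lambda,u)$ with $\lambda^2=p^{K/2-\delta}$ has advantage $o(1)$.
\end{assumption}

The tensor model is due to \cite{MR14}. This threshold is supported by sum-of-squares lower bounds \cite{HKP17}, and by reductions from hypergraph planted clique \cite{BB20} and noisy XOR \cite{BH26}.

\begin{definition}
Let $P_u,Q_u$ be laws indexed by $u\in S^{p-1}\cup\{0\}$. We write $P_u\leadsto Q_u$ if a polynomial-time algorithm, which is not given $u$, maps a draw from $P_u$ to an output whose law is within total variation distance $o(1)$ of $Q_u$, uniformly in $u$.
\end{definition}

\begin{definition}\label{def:scale}
A law $\nu$ with mean $0$ and variance $1$ has \emph{scale} $\tau$ if
\[
|\kappa_j(\nu)|\le j!\,\tau^{j-2}\quad(j\ge3),\qquad
\Big|\int e^{\ii sz}\,d\nu(z)\Big|\le e^{-s^2/4}\quad(s\in\R).
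\]
\end{definition}

The second condition holds whenever $N(0,1/2)$ is a convolution factor of $\nu$. To check the first, we will use
\begin{equation}\label{eq:cum}
\E e^{|\xi|/b}\le2\quad\Longrightarrow\quad|\kappa_j(\xi)|\le j!\,(2b)^j .
\end{equation}
This is Cauchy's estimate for $\log\E e^{s\xi}$ on the disc $|s|\le1/(2b)$, where $|\E e^{s\xi}-1|\le\sqrt2-1$.

\begin{example}\label{ex}
Fix any non-Gaussian subexponential variable $\xi$ with mean $0$ and variance $1$. Let $m\ge3$ be the least order with $\kappa_m(\xi)\ne0$. For independent copies $\xi_i$ and $N\rho^2\le1/2$, let $\nu_{N,\rho}$ be the law of
\[
\rho(\xi_1+\dots+\xi_N)+\sqrt{1-N\rho^2}\,g .
\]
Its cumulants are $N\rho^j\kappa_j(\xi)$ for $j\ge3$, so it has scale $C_\xi\rho$. We write $\kappa=N\rho^m|\kappa_m(\xi)|$. The case $N=1$ is a signal of arbitrary shape observed in Gaussian noise.
\end{example}

We use Hermite polynomials and tensors with variance parameter $t\ge0$:
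\[
H_j(y;t)=\E(y+\ii\sqrt t\,g)^j,\qquad \bH_j(x;t)=\E(x+\ii\sqrt t\,G)^{\otimes j},\quad G\sim N(0,I_p).
\]
For unit $u$ they satisfy $\langle\bH_j(x;t),u^{\otimes j}\rangle=H_j(u^\top x;t)$.

Finally, call polynomials $L_1,\dots,L_n$ \emph{regular} if their degrees are bounded, $L_i\ge1/2$ on $\R$, $\int L_i\,d\Phi=1$, and the coefficients of $L_i-1$ are uniformly $o(1)$. We write $L_i\Phi$ for the law with density $L_i$ relative to $\Phi$, and put $L_{i,t}(y)=\E L_i(y+\sqrt{1-t}\,g)$.

\section{Main results}
A sample from $\Psi_{L_i\Phi,u}$ is the end point of a Brownian motion with drift $u\,(L_{i,t}'/L_{i,t})(u^\top x)$. This is F\"ollmer's process \cite{Fol85,Leh13}. Running it appears to require knowledge of $u$. But a polynomial drift of this form is a \emph{linear} function of the tensors $u^{\otimes j}$. We can therefore evaluate it on noisy tensors and let their noise serve as the Brownian increments. The following proposition states how much signal this uses.

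\begin{proposition}\label{prop}
Fix $J,B\ge1$ and $\eta\in(0,1)$. Let $n\le p^B$ and let $L_1,\dots,L_n$ be regular. Suppose that
\[
\beta_{i,t}(y)=\sum_{j=1}^Jc_{ij}(t)H_{j-1}(y;t),\qquad|c_{ij}(t)|\le c_j,
\]
has efficiently computable coefficients. Suppose also that the coefficients of the polynomial $L_{i,t}'-\beta_{i,t}L_{i,t}$ are $o(n^{-1/2})$, uniformly in $i$ and $t\in[0,1]$. If
\begin{equation}\label{eq:budget}
\sum_{j:\,c_j>0}\frac{c_j^2}{\lambda_j^2}\Big(\frac{(j-1)!}{j}\,n+p^{j-1+\eta}\Big)\le1-\eta,
\end{equation}
then $\bigotimes_{j:\,c_j>0}\T_j(\lambda_j,u)\leadsto\bigotimes_{i\le n}\Psi_{L_i\Phi,u}$.
\end{proposition}

To hit a prescribed law, the drift needs non-linear corrections of many orders, including orders one and two. Our main theorem says that all of them are affordable as soon as the scale is polynomially below $p^{-1/4}$. It does not use Assumption~\ref{ass}.

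\begin{theorem}[One tensor yields independent samples]\label{thm:red}
Fix an integer $B\ge1$ and $\delta>0$, and put $K=24B+27$. Let $n\le p^B$. Let $\nu_1,\dots,\nu_n$ have scale $p^{-1/4-\delta}$ and satisfy
\begin{equation}\label{eq:below}
n\,\kappa_j(\nu_i)^2\le p^{j/2-\delta}\qquad(i\le n,\ 3\le j\le K).
\end{equation}
Then, with $\lambda^2=p^{K/2-\delta/6}$,
\[
\T_K(\lambda,u)\ \leadsto\ \Psi_{\nu_1,u}\otimes\dots\otimes\Psi_{\nu_n,u}.
\]
The algorithm uses only the first $K$ cumulants of the laws $\nu_i$, and its error is uniform over such laws.
\end{theorem}

Condition \eqref{eq:below} says that each cumulant is below its predicted detection threshold. The lower bound that follows is therefore tight in the exponent.

\begin{theorem}[Sample complexity of efficient detection]\label{thm:gap}
Fix $B,\delta>0$, and let $\nu=\nu_{N,\rho}$ be as in Example~\ref{ex}, with $p^{-B}\le\rho\le p^{-1/4-\delta}$. Consider $n$ samples from $\Psi_{\nu,u}$.
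\begin{enumerate}
\item[(a)] If $n\ge p^{1+\delta}/\kappa^2$, thresholding $\mathcal W_n$ has advantage $1-o(1)$.
\item[(b)] If $n\ge p^{m/2+\delta}/\kappa^2$, a polynomial-time test has advantage $1-o(1)$.
\item[(c)] If $n\le p^{m/2-\delta}/\kappa^2$ and Assumption~\ref{ass} holds, every polynomial-time test has advantage $o(1)$. Moreover, every unit vector $\hat u$ computed in polynomial time satisfies $\hat u^\top u\to0$ in probability.
\end{enumerate}
\end{theorem}

Taking $N$ of order $\rho^{-2}$ allows a skewness of almost $p^{-1/4}$, or an excess kurtosis of almost $p^{-1/2}$. For weaker signals a single tensor order suffices, and the reduction can be reversed. The next result is again unconditional.

\begin{theorem}[Equivalence with tensor PCA]\label{thm:equiv}
Fix $B>0$ and $\eta\in(0,1)$. Let $\nu=\nu_{1,\rho}$ with $p^{-B}\le\rho\le p^{-m}$, and suppose that $\lambda^2=n\kappa^2/m!$ lies in $[1,p^m]$. Then
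\[
\T_m\big((1+\eta)\lambda,u\big)\ \leadsto\ \Psi_{\nu,u}^{\otimes n}\ \leadsto\ \T_m\big((1-\eta)\lambda,u\big).
\]
\end{theorem}

In this range, hardness of tensor PCA is thus necessary as well as sufficient. Any trade-off between signal and running time passes from either problem to the other with polynomial overhead.

The sample sizes at which Theorem~\ref{thm:gap} is tight are at least about $p^{m-1}$. If the non-Gaussian subspace may have dimension two, a gap appears arbitrarily close, in the exponent, to the proportional regime of \cite{MMG23}.

\begin{theorem}[A gap at nearly proportional sample size]\label{thm:near}
Fix $\alpha\in(1,2]$ and $0<\delta<(\alpha-1)/8$. Let $n=\lceil p^\alpha\rceil$ and
\[
(p/n)^{1/2}p^{\delta}\le\epsilon\le(p/n)^{1/4}p^{-\delta}.
\]
Under the alternative, let the coordinates of $X_i$ along a uniformly random orthonormal pair be distributed as
\[
\Big(\sqrt{1-\epsilon^2}\,g_1+\epsilon\,\frac{g_2^2-1}{\sqrt2},\ g_2\Big),
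\]
and let the remaining coordinates be independent standard Gaussians. Against the null $N(0,I_p)$, thresholding $\mathcal W_n$ has advantage $1-o(1)$. Under Assumption~\ref{ass}, every polynomial-time test has advantage $o(1)$.
\end{theorem}

NGCA underlies many statistical query lower bounds, and Theorem~\ref{thm:red} extends versions of them to all efficient algorithms. We give three examples, proved in the Appendix.

For the first, fix a joint law of $(\xi,y)$ with $\xi\sim\Phi$. We assume that $y$ can be sampled and that the conditional moments of $\xi$ can be computed. The \emph{generative exponent} of this law is the least $m\ge1$ for which $\E[H_m(\xi;1)\mid y]$ is not almost surely zero. It governs the statistical query and low-degree complexity of single-index models \cite{DPLB24}.

\begin{corollary}[Single-index models]\label{cor:sim}
Suppose the generative exponent is $m\ge3$. Let $X\sim N(0,I_p)$, and draw $y$ from its conditional law given $\xi=\rho\,u^\top X+\sqrt{1-\rho^2}\,g$, where $p^{-B}\le\rho\le p^{-1/4-\delta}$. Under Assumption~\ref{ass}, if $n\le p^{m/2-\delta}\rho^{-2m}$, then every polynomial-time test between $n$ such pairs and $n$ pairs with independent coordinates and the same marginals has advantage $o(1)$.
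\end{corollary}

Under contamination of size $\epsilon$ in total variation, a Gaussian mean can be estimated with error $O(\epsilon+\sqrt{p/n})$. Known efficient estimators lose a factor $\sqrt{\log(1/\epsilon)}$ in the first term \cite{DK23}, and \cite{DKS17} gave statistical query evidence that this is unavoidable. We show that some unbounded loss is unavoidable, even if any polynomial in $p$ is allowed in the second term.

\begin{corollary}[Robust mean estimation]\label{cor:mean}
Under Assumption~\ref{ass}, there is no constant $A$ and polynomial-time estimator with the following guarantee. Given $\epsilon$ and $n$ samples from a law within total variation distance $\epsilon$ of $N(\mu,I_p)$, it returns $\hat\mu$ with $\|\hat\mu-\mu\|\le A\epsilon+p^A/\sqrt n$ with probability at least $2/3$.
\end{corollary}

\begin{corollary}[Gaussian mixtures]\label{cor:gmm}
Fix $q\ge3$ and $\delta>0$. Under Assumption~\ref{ass}, no polynomial-time algorithm has the following guarantee. Given $n$ samples from a mixture of $q$ Gaussians in $\R^p$, it returns, with probability at least $2/3$, an efficiently evaluable density within total variation distance $\sqrt{p^{q-\delta}/n}$ of the mixture.
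\end{corollary}

Without computational constraints the rate is $\sqrt{qp^2/n}$, up to logarithmic factors \cite{ABH20}. So the optimal rate is out of reach already for three components.

\section{Conclusion}
For weak signals, the statistical efficiency of Wasserstein projection pursuit cannot be attained in polynomial time unless the tensor PCA conjecture fails. Changing the distance does not help. In the range of Theorem~\ref{thm:gap}, the cost of efficient computation is set by the order of the leading cumulant.

Two questions remain. The first is whether a fixed non-Gaussian law is hard when $n/p$ is a large constant. Our construction pays the term $p^{j-1}$ in \eqref{eq:budget} however few samples it produces, and this is what limits the signal strength. The second is whether tensors of order $m$ alone suffice throughout the range of Theorem~\ref{thm:gap}, as they do in Theorem~\ref{thm:equiv}.

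\section{Proofs}
Constants $C,c>0$ may depend on all fixed parameters, but not on $p$. The norm of a tensor is the Euclidean norm of its entries. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Proof of Proposition~\ref{prop}}
The first lemma is a standard device. Its second part is the Gaussian cloning used in \cite{BBH18}.

\begin{lemma}\label{lem:lin}
Given a draw from $N(\theta,I)$ with $\theta$ unknown, and a matrix $A$ with $\|A\|\le1$, one can efficiently produce a draw from $N(A\theta,I)$. In particular, for weights $w_l\ge0$ with $\sum_lw_l\le1$, one can produce independent draws from the laws $N(\sqrt{w_l}\,\theta,I)$.
\end{lemma}
\begin{proof}
Apply $A$ and add independent $N(0,I-AA^\top)$ noise. For the second statement, stack the matrices $\sqrt{w_l}\,I$.
\end{proof}

Let $\Pi_j$ be the orthogonal projection onto symmetric tensors of order $j$.

\begin{lemma}\label{lem:feat}
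Fix $j\ge0$ and $B,\eta>0$.
\begin{enumerate}
\item[(a)] If the first $2j$ moments of $\nu$ are within $\epsilon$ of those of $\Phi$, and $X\sim\Psi_{\nu,u}$, then $\|\E\,\bH_j(X;1)\bH_j(X;1)^\top-j!\,\Pi_j\|\le C\epsilon$.
\item[(b)] Let $n\le p^B$, let $L_1,\dots,L_n$ be regular, and let $X_i\sim\Psi_{L_i\Phi,u}$ be independent. Except with probability $p^{-\omega(1)}$, the matrix with rows $\bH_j(X_i;1)$ has squared norm at most $(1+\eta)j!\,n+p^{j+\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $f(x)=\langle a,\bH_j(x;1)\rangle$. Its second moment under $N(0,I_p)$ is $j!\,\|\Pi_ja\|^2$. With $(I-uu^\top)x$ fixed, $f$ is a polynomial of degree at most $j$ in $u^\top x$. All such univariate polynomials satisfy $|\int f^2d\nu-\int f^2d\Phi|\le C\epsilon\int f^2d\Phi$. Now integrate over the orthogonal component.

(b) The definition gives $\|\bH_j(x;1)\|^2\le C(\|x\|^2+p)^j$. By Cauchy--Schwarz and the Gaussian tail bound, $\|X_i\|^2\le4p$ except with probability $Ce^{-cp}$. Replace each row by zero when this fails.

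We use the matrix Chernoff bound \cite{Tro12}. If $Z_i\succeq0$ are independent $D\times D$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\E Z_i\|\le\mu$, then for $\theta,s>0$,
\[
P\Big(\Big\|\sum_iZ_i\Big\|\ge\frac{e^\theta-1}{\theta}\mu+\frac{Rs}{\theta}\Big)\le De^{-s}.
\]
Apply it to the outer products of the rows, with $R=Cp^j$ and, by (a), $\mu=(j!+o(1))n$. Take $s=\log^2p$ and $\theta$ a small constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{The algorithm.} Put $M=np$, $t_l=l/M$ and $w_{jl}=jt_l^{j-1}/M$ for $0\le l<M$, with $0^0=1$. Then $\sum_lw_{jl}\le\int_0^1jt^{j-1}dt=1$. By Lemma~\ref{lem:lin}, split the input into independent tensors $T_{jl}\sim\T_j(\lambda_j\sqrt{w_{jl}},u)$.

Start with $x_i^0=0$ for all $i$. At step $l$, let $A_{jl}$ be the $n\times p^{j-1}$ matrix with rows $c_{ij}(t_l)\bH_{j-1}(x_i^l;t_l)$. View a tensor $\theta_j$ of order $j$ as a $p^{j-1}\times p$ matrix, and define the linear map
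\[
\mathcal A_l\big((\theta_j)_j\big)=\sum_j\frac{A_{jl}\,\theta_j}{\lambda_j\sqrt{Mw_{jl}}}\in\R^{n\times p}.
\]
We omit terms with $c_j=0$ or $w_{jl}=0$, since $A_{jl}=0$ in both cases. With Euclidean norms on both sides, Cauchy--Schwarz gives
\begin{equation}\label{eq:norm}
\|\mathcal A_l\|^2\le\sum_j\frac{\|A_{jl}\|^2}{\lambda_j^2\,j\,t_l^{j-1}}.
\end{equation}
If $\|\mathcal A_l\|>1$, abort. Otherwise apply Lemma~\ref{lem:lin} to $\mathcal A_l$ and the fresh tensors $(T_{jl})_j$. Conditionally on the past, the result has independent rows, and row $i$ has law $N(M^{-1/2}\beta_{i,t_l}(u^\top x_i^l)\,u,\,I_p)$. Add $M^{-1/2}$ times this row to $x_i^l$ to get $x_i^{l+1}$. Output $x_1^M,\dots,x_n^M$.

Until it aborts, the algorithm has exactly the law of $n$ independent chains
\begin{equation}\label{eq:euler}
x_i^{l+1}=x_i^l+M^{-1}\beta_{i,t_l}(u^\top x_i^l)\,u+M^{-1/2}G_{il},\qquad G_{il}\sim N(0,I_p).
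\end{equation}

\emph{Comparison with F\"ollmer's process.} Let $u$ be a unit vector. Let $P_i$ be Wiener measure on paths $(Y_t)_{t\le1}$, reweighted by $L_i(Y_1)$. Under $P_i$, the variable $Y_t$ has density $L_{i,t}$ relative to $N(0,t)$. By Girsanov's theorem, $Y$ is a Brownian motion with drift $b_{i,t}(Y_t)$, where $b_{i,t}=L_{i,t}'/L_{i,t}$.

Let $Q_i$ be the law of Brownian motion with drift $\beta_{i,t_l}(Y_{t_l})$ on each interval $[t_l,t_{l+1})$. The Girsanov densities give
\[
\mathrm{KL}(P_i\|Q_i)=\frac12\sum_l\int_{t_l}^{t_{l+1}}\E_{P_i}\big(b_{i,t}(Y_t)-\beta_{i,t_l}(Y_{t_l})\big)^2dt .
\]
The function $L_{i,t}(y)$ is at least $1/2$, and it is a polynomial in $(t,y)$ with bounded degree and coefficients. Hence
\begin{align*}
|b_{i,t}(y)-b_{i,s}(y')|&\le C(|t-s|+|y-y'|)(1+|y|+|y'|)^C,\\
|b_{i,s}(y')-\beta_{i,s}(y')|&\le o(n^{-1/2})(1+|y'|)^C .
\end{align*}
By Cauchy--Schwarz, moments under $P_i$ are controlled by Wiener moments. Thus $\mathrm{KL}(P_i\|Q_i)=O(1/M)+o(1/n)$, and the sum over $i$ is $o(1)$.

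Define independent ideal processes $x_i(t)$ by running $P_i$ along $u$ and an independent Brownian motion on $u^\perp$. Then $x_i(1)\sim\Psi_{L_i\Phi,u}$. By Pinsker's inequality, the joint law of all the chains \eqref{eq:euler} is within $o(1)$ of that of $(x_i(t_l))_{i,l}$. If $u=0$, take the ideal processes to be Brownian motions, and the two laws coincide.

\emph{The probability of aborting.} It now suffices to bound this probability for the ideal processes. For $t>0$ we have $\bH_{j-1}(x;t)=t^{(j-1)/2}\bH_{j-1}(x/\sqrt t;1)$. The vectors $x_i(t)/\sqrt t$ satisfy the hypotheses of Lemma~\ref{lem:feat}(b), with the regular polynomials $L_{i,t}(\sqrt t\,y)$. A union bound shows that, with probability $1-o(1)$, for all $j$ and $l$,
\[
\|A_{jl}\|^2\le c_j^2\,t_l^{j-1}\big((1+\eta)(j-1)!\,n+p^{j-1+\eta}\big).
\]
The case $l=0$ is immediate. By \eqref{eq:norm} and \eqref{eq:budget}, we then have $\|\mathcal A_l\|^2\le(1+\eta)(1-\eta)<1$ at every step.
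\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}
We first obtain tensors of all small orders from a single tensor. The partial trace is familiar from \cite{HSSS16}. Changing the order by contracting two copies is a simple instance of an idea in \cite{BH26}.

\begin{lemma}\label{lem:orders}
Fix $J\ge1$ and $\delta>0$. Put $K=2J+1$, $\lambda^2=p^{K/2-\delta}$ and $\lambda_j^2=p^{j/2-3\delta}$. Then $\T_K(\lambda,u)\leadsto\bigotimes_{j\le J}\T_j(\lambda_j,u)$.
\end{lemma}
\begin{proof}
Split the input into $2J$ independent copies of strength $\lambda_0=\lambda/\sqrt{2J}$, and reserve two for each $j$. Lemma~\ref{lem:lin} can always lower the strength, so it suffices to reach at least $\lambda_j$.

The trace over the last two indices, divided by $\sqrt p$, is a map of norm one. It lowers the order by two and divides the squared strength by $p$. For odd $j$, iterating it gives squared strength $p^{j/2-\delta}/(2J)$.

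For $j=2a$, put $b=K-a$, $x=u^{\otimes a}$ and $y=u^{\otimes b}$. Write the two copies as $p^a\times p^b$ matrices $T=\lambda_0xy^\top+G$ and $T'=\lambda_0xy^\top+G'$. With probability $1-o(1)$ we have $\|T'\|\le3p^{b/2}$. Condition on such a $T'$, and apply Lemma~\ref{lem:lin} to $T$ with the map $\theta\mapsto\theta T'^\top/(3p^{b/2})$. The output is standard Gaussian noise plus
\[
\frac{\lambda_0^2}{3p^{b/2}}\,xx^\top+\frac{\lambda_0}{3p^{b/2}}\,x(G'y)^\top .
\]
The first term is a multiple of $u^{\otimes j}$ with squared strength $cp^{j/2-2\delta}$. The second has norm $O_P(p^{K/4-b/2+a/2})=O_P(p^{a-K/4})$, which is $o_P(1)$ because $4a<K$. Dropping it changes the output law by $o(1)$ in total variation.
\end{proof}

Next we build the polynomial drift from an Edgeworth expansion. The \emph{weight} of a product $\kappa_{j_1}\cdots\kappa_{j_r}$ of cumulants of orders at least $3$ is $w=\sum_l(j_l-2)$.

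\begin{lemma}\label{lem:edge}
Fix an integer $A\ge2$, and let $\nu$ have scale $\tau\to0$. There are a regular polynomial $L$ and a drift $\beta_t=\sum_{j=1}^{A+1}c_j(t)H_{j-1}(\cdot;t)$ with the following properties.
\begin{enumerate}
\item[(a)] The total variation distance between $\nu$ and $L\Phi$ is $O(\tau^{A/3})$.
\item[(b)] The coefficients of $L_t'-\beta_tL_t$ are $O(\tau^A)$.
\item[(c)] Each $c_j(t)$ is the sum of $\mathbf 1_{\{j\ge3\}}\kappa_j/(j-1)!$ and boundedly many terms $h(t)\kappa_{j_1}\cdots\kappa_{j_r}$ with $r\ge2$. Here $h$ is a polynomial not depending on $\nu$, and the weight satisfies $j-2\le w<A$ and $w\equiv j\pmod2$.
\end{enumerate}
\end{lemma}
\begin{proof}
With a formal variable $\zeta$ that records the weight, put
\[
\psi_\zeta(s)=\sum_{j\ge3}\zeta^{j-2}\frac{\kappa_js^j}{j!},\qquad e^{\psi_\zeta(s)}=\sum_{a\ge0}\zeta^aP_a(s),\qquad
\mathcal E_t(y)=\sum_{a\ge0}\zeta^a\,\E P_a(y+\ii\sqrt t\,g).
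\]
Here $P_0=1$. For $a\ge1$, the polynomial $P_a$ has degree at most $3a$, no constant term, and coefficients $O(\tau^a)$. Obtain $E_t$ from $\mathcal E_t$, and $\beta_t$ from $\partial_y\log\mathcal E_t$, by keeping the powers $\zeta^a$ with $a<A$ and setting $\zeta=1$. Define
\[
L(y)=E_1(y)+\tau^A\big(y^{8A}-\E g^{8A}\big).
\]

\emph{Regularity.} We have $\int L\,d\Phi=1$, and the coefficients of $L-1$ are $O(\tau)$. If $|y|\le\tau^{-1/4}$, then $E_1(y)=1+O(\tau^{1/4})$. If $|y|>\tau^{-1/4}$, then $\tau^Ay^{8A}\ge y^{4A}$, while $|E_1(y)-1|\le C\tau|y|^{3A}$. So $L\ge1/2$ for small $\tau$.

(a) The signed measure $E_1\Phi$ has Fourier transform $e^{-s^2/2}\sum_{a<A}P_a(\ii s)$. For $|s|<1/\tau$, that of $\nu$ is $e^{-s^2/2}e^{\psi_1(\ii s)}$. If $|s|\le\tau^{-1/6}$ and $|\zeta|\le\tau^{-1/2}$, then
\[
|\psi_\zeta(\ii s)|\le2\tau|\zeta||s|^3\le2 .
\]
Cauchy's estimate gives $|P_a(\ii s)|\le e^2\tau^{a/2}$. Hence the two transforms differ by $O(\tau^{A/2}e^{-s^2/2})$ on this range. Outside it, both have integrals smaller than any power of $\tau$, by Definition~\ref{def:scale}.

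By Fourier inversion, the Lebesgue densities differ by $O(\tau^{A/2})$ uniformly. Both measures have total variation $O(R^{-2})$ outside $[-R,R]$. Taking $R=\tau^{-A/6}$ bounds their distance by $O(\tau^{A/3})$. Replacing $E_1$ by $L$ costs a further $O(\tau^A)$.

(b) Since $\E H_j(y+\sqrt{1-t}\,g;1)=H_j(y;t)$, the coefficients of $L_t-E_t$ are $O(\tau^A)$. In $E_t'-\beta_tE_t$, all terms of weight below $A$ cancel, because $\mathcal E_t'=(\partial_y\log\mathcal E_t)\,\mathcal E_t$. The finitely many remaining terms are $O(\tau^A)$.

(c) Put $W=y+\ii\sqrt t\,g$. The cumulant expansion of $\log\mathcal E_t=\log\E e^{\psi_\zeta(W)}$ is
\[
\sum_{r\ge1}\frac1{r!}\sum_{j_1,\dots,j_r\ge3}\ \prod_{l=1}^r\frac{\zeta^{j_l-2}\kappa_{j_l}}{j_l!}\ \mathrm{cum}\big(W^{j_1},\dots,W^{j_r}\big).
\]
For $r=1$ the cumulant is $H_{j_1}(y;t)$, whose derivative is $j_1H_{j_1-1}(y;t)$.

In general, arrange the $\sum_lj_l$ factors $W$ into $r$ groups. By the diagram formula \cite{LS59}, the joint cumulant is a sum over partial matchings of the factors that connect all the groups. Each matched pair contributes $-t$ and each unmatched factor contributes $y$. Connectedness needs at least $r-1$ pairs. So only powers $y^j$ with $j\le\sum_lj_l-2(r-1)=w+2$ and $j\equiv w\pmod 2$ occur. Differentiating and expanding in the basis $H_{j-1}(\cdot;t)$ preserves both restrictions on $j$.
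\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Put $\tau=p^{-1/4-\delta}$, $A=12B+12$ and $J=A+1$, so that $K=2J+1$. Apply Lemma~\ref{lem:edge} to each $\nu_i$. Since $n\tau^{A/3}\le1/p$, we may replace every $\nu_i$ by $L_i\Phi$. The drifts also have the accuracy required in Proposition~\ref{prop}. We claim that
\begin{equation}\label{eq:claim}
(n+p^{j-1})\,c_{ij}(t)^2\le Cp^{j/2-\delta}\qquad(1\le j\le J).
\end{equation}

It suffices to prove this for each product $\pi=\kappa_{j_1}\cdots\kappa_{j_r}$ that occurs in $c_{ij}$. Order it so that $j_1\le\dots\le j_r$. Its weight satisfies $w\ge\max(1,j-2)$, so
\[
p^{j-1}\pi^2\le Cp^{j-1}\tau^{2w}\le Cp^{j-1-w/2-2\delta}\le Cp^{j/2-2\delta}.
\]
It remains to bound $n\pi^2$. If $r=1$, then $j_1=j$ and we use \eqref{eq:below}. If $r\ge2$, put $w'=\sum_{l\ge2}(j_l-2)$, and note that $w'\ge j_1-2$. Use \eqref{eq:below} for the first factor and the scale for the others:
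\[
n\pi^2\le Cp^{j_1/2-\delta}\,p^{-w'/2}\le Cp^{1-\delta}.
\]
This is enough when $j\ge2$. When $j=1$, the weight $w=w'+(j_1-2)$ is odd. Hence $w'\ge j_1-1$, and the bound improves to $Cp^{1/2-\delta}$. This proves \eqref{eq:claim}.

Lemma~\ref{lem:orders}, with $\delta/6$ in place of $\delta$, supplies independent tensors with $\lambda_j^2=p^{j/2-\delta/2}$. For $\eta=\min(\delta/4,1/2)$, the left side of \eqref{eq:budget} is $O(p^{-\delta/4})$. Proposition~\ref{prop} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
The following estimate for the index is proved in Appendix~\ref{app:index}.

\begin{lemma}\label{lem:index}
Let $n\ge p$. For standard Gaussian data, $\mathcal W_n=O_P(\sqrt{p\log n/n})$. For i.i.d.\ data from any law and any fixed unit vector $v$,
\[
\mathcal W_n\ge\big|\E e^{\ii v^\top X_1}-e^{-1/2}\big|-O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
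(a) The cumulant series gives
\begin{equation}\label{eq:cf}
\Big|\int e^{\ii z}d\nu-e^{-1/2}\Big|=(1+o(1))\,e^{-1/2}\kappa/m!\,.
\end{equation}
Also $p\log n/n=o(\kappa^2)$. By Lemma~\ref{lem:index}, $\mathcal W_n=o_P(\kappa)$ under the null, and $\mathcal W_n\ge c\kappa$ with probability $1-o(1)$ under the alternative.

(b) Assume that $n$ is even. Let $S_1,S_2$ be the sums of $\bH_m(X_i;1)$ over the two halves of the sample, divided by $\sqrt{n/2}$. Expanding $\E e^{s^\top X-\|s\|^2/2}$ in $s$ shows that $\E\bH_m(X;1)=\kappa_m(\nu)u^{\otimes m}$. By Lemma~\ref{lem:feat}(a), the covariance matrices of $S_1$ and $S_2$ have bounded norm.

Under the null, $\langle S_1,S_2\rangle$ therefore has mean zero and variance $O(p^m)$. Under the alternative it has mean $n\kappa^2/2$ and variance $O(p^m+n\kappa^2)$. Threshold it at $n\kappa^2/4$ and apply Chebyshev's inequality.

(c) The sample size is polynomial in $p$, and $\nu$ has scale $p^{-1/4-\delta/2}$ for large $p$. Its cumulants vanish for $3\le j<m$ and are $O(\kappa)$ for each fixed $j\ge m$. So Theorem~\ref{thm:red} applies with $\delta/2$. Composing the reduction with a test preserves the advantage up to $o(1)$, and Assumption~\ref{ass} gives the first claim.

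Suppose now that $|\hat u^\top u|\ge c$ with probability at least $c$, along a subsequence. Start from a tensor of strength $\sqrt2\lambda$, which is still polynomially below the threshold, and split it into two copies $T,T'$ of strength $\lambda$. Generate the sample from $T$ and compute $\hat u$. Given $u$ and $\hat u$, the statistic $\langle T',\hat u^{\otimes K}\rangle$ has law $N(\lambda(\hat u^\top u)^K,1)$. Rejecting when its absolute value exceeds $\log p$ has advantage at least $c-o(1)$. This contradicts Assumption~\ref{ass}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}
\begin{proof}
The sample size is polynomial in $p$, and $n\ge c\rho^{-2m}\ge cp^{6m}$.

For the first reduction, apply Lemma~\ref{lem:edge} with $\tau=p^{-1/4}$, and with $A$ so large that $n\tau^{A/3}\to0$. Apart from $\kappa_m(\nu)H_{m-1}/(m-1)!$, every term of the drift has coefficients $O(\rho^{m+1})$. These are $o(n^{-1/2})$, because $n\rho^{2m+2}\le Cp^m\rho^2\to0$. So we may delete them and use order $m$ alone, with $c_m=\kappa/(m-1)!$. For any fixed $\eta'\in(0,1)$,
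\[
c_m^2\Big(\frac{(m-1)!}{m}\,n+p^{m-1+\eta'}\Big)=(1+o(1))\frac{n\kappa^2}{m!}=(1+o(1))\lambda^2 .
\]
Thus \eqref{eq:budget} holds with $\lambda_m=(1+\eta)\lambda$ and a small enough $\eta'$ in place of $\eta$.

For the second reduction, put
\[
S=\frac{\mathrm{sign}\,\kappa_m(\nu)}{\sqrt{n\,m!}}\sum_{i=1}^n\bH_m(X_i;1).
\]
Output $(1-\eta)S+G'$, where $G'\sim N(0,I-(1-\eta)^2\Pi_m)$ is independent. The mean of the output is $(1-\eta)\lambda u^{\otimes m}$. By Lemma~\ref{lem:feat}(a), its covariance is $I+\Delta$ with $\|\Delta\|_F\le Cp^{m/2}\rho^m=o(1)$.

The covariance of $G'$ is at least $\eta I$. Hence, for every Borel set $F$, the function $x\mapsto P(x+G'\in F)$ has third derivatives along unit directions bounded by $C\eta^{-3/2}$. Replace the summands of $S$ one at a time by Gaussians with the same mean and covariance. Since $\E\|\bH_m(X_i;1)\|^3=O(p^{3m/2})$, Taylor's theorem bounds the total change in the probability of $F$ by $Cp^{3m/2}/\sqrt n=o(1)$. The output is now Gaussian, and removing $\Delta$ from its covariance costs $O(\|\Delta\|_F)$ in total variation.
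\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}
\begin{proof}
Let $V$ be the sum of the two hidden coordinates divided by $\sqrt2$. A Taylor expansion gives $\E e^{\ii V}=e^{-1/2}(1-\ii\epsilon/4)+O(\epsilon^2)$. The claim about $\mathcal W_n$ follows from Lemma~\ref{lem:index}.

For the lower bound, fix an integer $a>2/\delta$. Put $b=\lceil\alpha a/2\rceil\le a$ and $q=\lfloor(p/2)^{1/a}\rfloor$. Then $q^a+q^b\le p$ and $cn\le q^{2b}\le Cnp^{2/a}$.

Apply Lemma~\ref{lem:orders} in dimension $q$, with $1/3$ in place of $\delta$, and keep the orders $a+2b$ and $2a$. Writing $v=u^{\otimes a}$ and $v'=u^{\otimes b}$, we obtain independent standard Gaussian observations of the matrices $\lambda'\,(v'\otimes v')v^\top$ and $\lambda''\,vv^\top$, where
\[
\lambda'^2=q^{(a+2b)/2-1}\ge c\sqrt{np}\;p^{-1/a},\qquad\lambda''^2=q^{a-1}\ge cp^{1-1/a}.
\]

Draw standard Gaussian matrices $Z\in\R^{n\times q^a}$ and $Z'\in\R^{n\times q^b}$. Let $A$ have rows $\bH_2(Z_i';1)$. By Lemma~\ref{lem:feat}(b) and the usual Gaussian norm bound, $\|A\|^2\le np^{3/a}$ and $\|Z\|^2\le5n$ with probability $1-o(1)$. Put $\theta=\sqrt{1-2\epsilon^2}-1=O(\epsilon^2)$. Then
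\[
\frac{\epsilon^2\|A\|^2}{\lambda'^2}+\frac{\theta^2\|Z\|^2}{\lambda''^2}\le Cp^{4/a-2\delta}+Cp^{1/a-4\delta}=o(1).
\]
So Lemma~\ref{lem:lin} produces
\[
Y=\big(\epsilon A(v'\otimes v')+\theta Zv\big)v^\top+G,
\]
where $G$ is standard Gaussian conditionally on $Z,Z'$.

Consider the rows of $\big((Z+Y)/\sqrt2,\ Z'\big)$, with $Y$ given by this formula. They are independent, and they are standard Gaussian if $u=0$. If $u$ is a unit vector, the coordinate of row $i$ along $(0,v')$ is $g_2=Z_i'^\top v'$. Its coordinate along $(v,0)$ is
\[
\frac{(1+\theta)Z_i^\top v+G_i^\top v}{\sqrt2}+\epsilon\,\frac{g_2^2-1}{\sqrt2}.
\]
The first term is $N(0,1-\epsilon^2)$ and is independent of $g_2$. All orthogonal coordinates are independent standard Gaussians. Append Gaussian coordinates to reach dimension $p$, and apply one uniformly random rotation to all rows. This gives the testing problem of the theorem up to $o(1)$ in total variation, in time polynomial in $q$. Assumption~\ref{ass} finishes the proof.
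\end{proof}

\appendix
\section{Proof of Corollary~\ref{cor:sim}}
\begin{proof}
The pair $(u^\top X,\xi)$ is Gaussian with correlation $\rho$. So $u^\top X=\rho\xi+\sqrt{1-\rho^2}\,g'$, with $g'$ independent of $(\xi,y)$. Given $y$, we thus have $X\sim\Psi_{\nu_y,u}$, where $\nu_y$ is the conditional law of this sum. By the definition of $m$, the law $\nu_y$ has mean $0$, variance $1$, and vanishing cumulants of orders $3,\dots,m-1$.

Draw $y_1,\dots,y_n$ independently. By Markov's inequality, with probability $1-o(1)$ we have $\E[e^{|\xi|}\mid y_i]\le np$ for all $i$. Jensen's inequality then gives $\E[e^{|\xi|/b}\mid y_i]\le2$ with $b=\log_2(np)$. By \eqref{eq:cum},
\[
|\kappa_j(\nu_{y_i})|\le j!\,(C\rho\log p)^j\qquad(j\ge3).
\]
For large $p$, the laws $\nu_{y_i}$ therefore satisfy the hypotheses of Theorem~\ref{thm:red} with $\delta/2$. Run that reduction conditionally on the labels. Up to $o(1)$ in total variation, it gives the single-index sample when $u$ is a unit vector. When $u=0$ it gives Gaussian covariates independent of the labels. Now apply Assumption~\ref{ass}.
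\end{proof}

\section{Proof of Corollary~\ref{cor:mean}}
\begin{proof}
We follow the moment-matching strategy of \cite{DKS17}, using a polynomial perturbation. We may assume that $A$ is a positive integer. Put $m=4A+4$, and write $H_j=H_j(\cdot;1)$.

By Vandermonde inversion, choose $a_0,\dots,a_{m-1}$ with $\sum_la_ll^j=\mathbf 1_{\{j=1\}}$ for $0\le j<m$. For $R>0$, the function
\[
r_0(z)=R^{-1}\sum_la_l\,e^{Rlz-R^2l^2/2}
\]
satisfies $\int r_0H_j\,d\Phi=\mathbf 1_{\{j=1\}}$ for $j<m$, and $\|r_0\|_{L^1(\Phi)}\le\sum_l|a_l|/R$. Take $R$ large, truncate the Hermite series of $r_0$ at a high degree, and subtract a small positive multiple of a Hermite polynomial of still higher even degree. This gives a fixed polynomial $r$ with the same $m$ identities and $\|r\|_{L^1(\Phi)}\le1/(10A)$. The polynomial $f=H_1-r$ is bounded below and orthogonal to all polynomials of degree less than $m$.

Let $\theta=p^{-1-\deg f}$. For large $p$, the measure $\nu=(1+\theta f)\Phi$ is a probability law. The density of $N(\theta,1)$ relative to $\Phi$ is $1+\theta H_1+O(\theta^2)$ in $L^1(\Phi)$. Hence $\Psi_{\nu,u}$ is within total variation distance $\epsilon=\theta/(10A)$ of $N(\theta u,I_p)$, for unit $u$ and for $u=0$.

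We have $\int e^{sz-s^2/2}d\nu=1+\theta Q(s)$, where $Q$ is a fixed polynomial of degree $\deg f$ that vanishes to order at least $m$ at zero. On $|s|\le p$ we have $|\theta Q(s)|\le1/2$, so $|\kappa_j(\nu)|\le j!\,p^{-j}$ for $j\ge3$. Also $|1+\theta Q(\ii s)|\le e^{s^2/4}$ for all real $s$ once $\theta$ is small. Thus $\nu$ has scale $1/p$. Its cumulants vanish for $3\le j<m$ and are $O(\theta)$ for each fixed $j\ge m$.

Take $n=\lceil p^{2A+1}/\theta^2\rceil$. For fixed $j\ge m$ we have $n\kappa_j(\nu)^2=O(p^{m/2-1})$, so Theorem~\ref{thm:red} applies with $\delta=1/2$. The supposed estimator has error at most $\theta/10+\theta/\sqrt p<\theta/2$ with probability at least $2/3$. Rejecting when $\|\hat\mu\|>\theta/2$ then has advantage at least $1/3$. This contradicts Assumption~\ref{ass}.
\end{proof}

\section{Proof of Corollary~\ref{cor:gmm}}
\begin{proof}
We may assume that $\delta<1$. Let $\xi$ follow the Gauss--Hermite quadrature law with $q$ atoms. It matches exactly the first $2q-1$ moments of $\Phi$, so $m=2q$. Take $\nu=\nu_{1,\rho}$ with $\rho=1/p$. Then $\Psi_{\nu,u}$ is a mixture of $q$ Gaussians with common covariance $I-\rho^2uu^\top$. By \eqref{eq:cf}, for unit $u$ its total variation distance from $N(0,I_p)$ is at least $c\kappa$.

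With $n=\lfloor p^{q-\delta/2}/\kappa^2\rfloor$, the supposed algorithm returns a density $\hat f$ with error $o(\kappa)$, with probability at least $2/3$ under either hypothesis. Let $\varphi$ be the density of $G\sim N(0,I_p)$. The distance between $\hat f$ and $\varphi$ is $\E(1-\hat f(G)/\varphi(G))_+$. This is the mean of a variable in $[0,1]$, so $\lceil p/\kappa^2\rceil$ Gaussian draws estimate it to within $o_P(\kappa)$. Thresholding the estimate at $c\kappa/2$ has advantage at least $1/3-o(1)$. This contradicts Theorem~\ref{thm:gap}(c).
\end{proof}

\section{Proof of Lemma~\ref{lem:index}}\label{app:index}
\begin{proof}
Let $D(v)=d_{W_2}(\frac1n\sum_i\delta_{v^\top X_i},\Phi)$, and first suppose that the data are standard Gaussian. For a fixed unit vector $v$ we have $\E D(v)^2\le C\log n/n$ \cite{BL19}. Moreover $D(v)$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $(v^\top X_i)_i$. Hence
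\[
P\big(D(v)>\E D(v)+s\big)\le e^{-ns^2/2}.
\]
Take a union bound over an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^p$ points, with $s=C\sqrt{p\log n/n}$. The Lipschitz constant of $D$ in $v$ is at most $\|\frac1n\sum_iX_iX_i^\top\|^{1/2}=O_P(1)$. This extends the bound from the net to the sphere and proves the first claim.

For the second claim, $z\mapsto e^{\ii z}$ is $1$-Lipschitz, so $D(v)\ge|\frac1n\sum_ie^{\ii v^\top X_i}-e^{-1/2}|$. The average has variance at most $1/n$.
\end{proof}

\end{document}
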